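# Scheduling towards Energy Autarky: Strong Hardness at Flexibility Two and the Cost of Recharging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Autarky by Scheduling, jobs with time windows must be powered by a forecast energy supply and a battery. Bredereck, Fluschnik, and Heeger proved the problem weakly NP-hard for flexibility two, that is, for two possible start times per job. We prove that it is strongly NP-hard for flexibility two, for every fixed rechargeable battery, even if all jobs have the same length and the same energy. If the battery cannot be recharged, this case is polynomial-time solvable, and strong hardness begins at two lengths and two energies. The number $n$ of jobs shows the same divide: the problem is fixed-parameter tractable in $n$ if the battery cannot be recharged, and W[1]-hard for every fixed rechargeable battery. Finally, if the battery is part of the input and numbers are binary, the Exponential Time Hypothesis excludes running time $f(n)\cdot|I|^{o(n)}$, even for $n$ copies of one job.

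## 1 Introduction

A household or plant that runs on solar or wind power has two ways to match demand with supply. It can move tasks in time, and it can store energy for later. Bredereck, Fluschnik, and Heeger [3] combined both in the problem Autarky by Scheduling (AbS). It asks whether non-preemptive jobs can be placed in their time windows so that a forecast supply and a battery cover all consumption.

Their central hardness result is that AbS is NP-hard already for *flexibility* two, where each job has two possible start times. Both proofs [3, Thms. 7 and 8] encode Partition in the job energies. They therefore give only weak hardness and need many different energies. Among the questions left open in [3] are the following:

- Does strong hardness require large flexibility?
- Does it help to bound both the flexibility and the number of distinct energies?
- Is AbS fixed-parameter tractable in the number $n$ of jobs?

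**Our Contributions.** Under the usual complexity assumptions, the answer to all three questions is no (see Table 1). Call a battery *rechargeable* if its capacity and loading speed are positive. Call jobs *uniform* if they have the same length, energy, and flexibility.

Our main result (Theorem 6) is that, for every fixed rechargeable battery, **AbS is strongly NP-hard for uniform jobs of flexibility two** with distinct release dates. The battery may be arbitrarily small or large, with or without losses, and the common energy may be any fixed positive number. Without recharging, such jobs can be scheduled in polynomial time. This leads to a full classification of flexibility two by the battery and by constant bounds on the numbers of lengths and energies (Corollary 8).

For the parameter $n$, we prove fixed-parameter tractability for non-rechargeable batteries and W[1]-hardness for every fixed rechargeable one. With unbounded flexibility and a rechargeable battery, hardness persists even when all jobs are copies of a single job (Theorems 10 and 13).

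| Setting | Fixed non-rechargeable battery | Fixed rechargeable battery |
|---|---|---|
| $\phi\le2$, one length, one energy | P (Thm. 4) | **strongly NP-hard** (Thm. 6) |
| $\phi\le2$, one energy | P (Thm. 4) | strongly NP-hard (Thm. 6) |
| $\phi\le2$, one length | pseudo-polynomial (Thm. 4) | strongly NP-hard (Thm. 6) |
| $\phi\le2$, at most two lengths and two energies | strongly NP-hard (Thm. 7) | strongly NP-hard (Thm. 6) |
| constant $\phi$ and $\ell$ | pseudo-polynomial (Thm. 3) | pseudo-polynomial (Thm. 3) |
| parameter $n$ | FPT (Thm. 11) | **W[1]-hard** (Thm. 12) |

*Table 1. Our results. Here $\phi$ is the maximum flexibility and $\ell$ the maximum job length.*

The main text states the results and explains the ideas. Every statement marked (★) is proved in full in the appendix.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $|I|$ for the encoding length of an instance $I$. The terms *pseudo-polynomial*, *strongly NP-hard*, and *unary* refer to the integers obtained by multiplying all energy values by their least common denominator. For parameterized complexity, see [5].

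The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in $2^{c\nu}\operatorname{poly}(|I|)$ time. By the Sparsification Lemma [8] and the textbook reduction to Subset Sum, ETH implies the same statement for Subset Sum with $\nu$ numbers, for some other $c>0$.

## 3 Model, Problem Definition, and Parameters

**The Model.** We use the model of [3]. A forecast $F\colon T\to\mathbb Q$ is listed for the steps $T=[\tau]$. Job $J_j=(r_j,d_j,\ell_j,e_j)$, $j\in[n]$, has a release date, a deadline, a length, and an energy $e_j>0$ per step. A *schedule* $\pi$ picks for each job a start time in its *seat* $S_j=\{r_j,\dots,d_j-\ell_j+1\}$. The job is then *active* for $\ell_j$ consecutive steps. The *load* of step $t$ is the total energy of the jobs active at $t$, and $D_\pi(t)$ is $F(t)$ minus this load.

A battery $B=(b_0,b_c,b_\ell,\lambda_{\rm in},\lambda_{\rm out})$ has an initial level $b_0\in[0,b_c]$, a capacity $b_c$, a loading speed $b_\ell\ge0$, and efficiencies in $(0,1]$. All these numbers are rational. The level satisfies $B_\pi(1)=b_0$ and

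$$
B_\pi(t+1)=\min\{b_c,\;B_\pi(t)+g(D_\pi(t))\},\qquad
g(D)=\begin{cases}\min\{b_\ell,\lambda_{\rm in}D\}&\text{if }D\ge0,\\ D/\lambda_{\rm out}&\text{if }D<0.\end{cases}
$$

We call $g(D_\pi(t))$ the *gain* of step $t$. The schedule is *feasible* if $B_\pi(t)\ge0$ for all $t\in[\tau+1]$. Having *no battery* means $b_c=0$.

**Problem Definition.**

**Problem 1 (AbS).** Given a forecast, jobs, and a battery, decide whether a feasible schedule exists.

A schedule can be checked in polynomial time, so AbS is in NP.

**Further Parameters.** The *flexibility* of $J_j$ is $\phi_j=|S_j|$. Its *window* $\{r_j,\dots,d_j\}$ has $h_j=\ell_j+\phi_j-1$ steps. We write $\phi,\ell,h$ for the maxima over all jobs and $\rho$ for the number of distinct release dates. Let $W$ be the number of distinct subset sums of the energies. For integer energies $W\le1+\sum_je_j$, and for $\eta$ distinct energies $W\le(n+1)^\eta$.

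The *core* of a job is the set of steps at which it is active under every schedule. The *residual forecast* $\tilde F(t)$ is $F(t)$ minus the energies of the jobs whose core contains $t$. Once the jobs are given, $\tilde F$ determines $F$, and our reductions specify $\tilde F$. The next two facts follow directly from the definitions.

**Observation 1.** Let $\phi_j=m+1$ and $m\le\ell_j$. The window of $J_j$ consists of a *head* of $m$ steps, the core, and a *tail* of $m$ steps. If $J_j$ starts at $r_j+z$, then it is active in exactly the last $m-z$ steps of its head and the first $z$ steps of its tail. We call $z$ its *offset*. In particular, outside its core, a job of flexibility two is active at exactly one step, either $r_j$ or $r_j+\ell_j$.

**Observation 2.** If the battery is not rechargeable, then $\pi$ is feasible if and only if its *deficit* $\sum_t\max\{0,-D_\pi(t)\}$ is at most $\lambda_{\rm out}b_0$.

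## 4 Related Work

Two lines of research bear on our results: scheduling with few start times per job, and scheduling with stored energy.

**Scheduling and Complexity.** With no battery, unit energies, and a constant forecast, AbS is scheduling with time windows on identical machines. Cieliebak et al. [4] showed that this is polynomial-time solvable for flexibility two and strongly NP-hard for flexibility three. Van Bevern et al. [2] studied its parameterized complexity.

By Observation 1, a job of flexibility two acts as an edge of weight $e_j$ that is assigned to one of its endpoints $r_j$ and $r_j+\ell_j$. Without battery, AbS thus contains Graph Balancing, which is NP-hard for weights 1 and 2 [1, 6]. This translation already gives strong hardness for flexibility two if two energies and arbitrarily many lengths are allowed. It cannot do so for one energy or one length, by Theorem 4. Our Theorem 7 borrows the use of weights 1 and 2 from [1, 6].

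**Scheduling with Batteries.** The closest work is [3]. Its one reduction that uses the battery gives weak hardness for $\phi=2$, $\rho=n$, and no losses [3, Thm. 8]. Schieber et al. [14] maximize the throughput of unit-length jobs on an energy-harvesting device. Kumar et al. [9] study a device that must pause in order to recharge. Fagnon et al. [7] minimize the number of day/night phases for tasks without time windows. Their lower bounds come from packing tasks of different lengths.

## 5 Polynomial-Time Solvable Cases

We first identify what a strong hardness proof for flexibility two must use. To begin with, it needs long jobs.

**Theorem 3 (★).** AbS is solvable in $W^h\operatorname{poly}(|I|)$ time, and hence in pseudo-polynomial time for constant $\phi$ and $\ell$. If $\phi\le2$ and $\rho=n$, it is solvable in $2^\ell\operatorname{poly}(|I|)$ time.

The algorithm sweeps over time. It keeps the best battery level for each load pattern on the next $h$ steps.

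Without recharging, the jobs must moreover differ in both length and energy.

**Theorem 4 (★).** Let $\phi\le2$ and let the battery be non-rechargeable. Then AbS is solvable in polynomial time if all energies are equal, and in $\operatorname{poly}(W,|I|)$ time if all lengths are equal.

The first case is a matching problem and extends the tractable case of [4]. In the second case, the residue classes modulo $\ell$ do not interact.

## 6 Hardness Results

Suppose all jobs have length $\ell$ and flexibility two, and write the time steps in rows of length $\ell$. Each job then chooses between two vertically adjacent steps. A rechargeable battery carries information horizontally. Together, the two directions suffice to evaluate a formula.

### 6.1 Strong Hardness for Flexibility Two

The following problem captures this interaction.

**Problem 2 (Token Placement).** We are given a period $p\ge2$, positions $[L]$ with $L\equiv1\pmod p$, and a set $R\subseteq[L-p]$ of *tokens*. Each position $i$ has a capacity $\operatorname{cap}(i)\in\{0,1,2,3\}$ and may be *marked*. The *padding positions* $i\equiv1\pmod p$ are unmarked and have capacity 3, and all of them except $L$ belong to $R$.

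A *placement* puts each token $r$ on position $r$ or $r+p$. A position is *slack*, *tight*, or *overloaded* if its number of tokens is below, equal to, or above its capacity. The placement is *valid* if no position is overloaded and a slack position lies between any two tight marked positions. Decide whether a valid placement exists.

No position can receive more than two tokens, so padding positions are always slack.

**Lemma 5 (★).** A CNF formula with $\nu$ variables and $\mu$ clauses can be transformed in polynomial time into an instance of Token Placement with $p=8\nu+3$ and $L=(3\mu+2)p+1$ that has a valid placement if and only if the formula is satisfiable.

Literals become vertical chains of tokens, and clauses become rows. A chain fills every cell in which it crosses a clause row exactly to capacity, so crossings have no effect on the clause.

Validity can be checked from left to right with one bit of memory. Every rechargeable battery can hold this bit, which gives our main result.

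**Theorem 6 (★).** Fix any rechargeable battery and any rational $e>0$. Then AbS is strongly NP-hard even if all jobs have flexibility two, energy $e$, and the same length $\ell$, all release dates are distinct, and $F\ge0$. Unless ETH fails, this case has no $2^{o(\ell)}\operatorname{poly}(|I|)$-time algorithm.

The lower bound matches Theorem 3 up to a constant factor in the exponent. For $b_\ell=b_c$, the instances meet all hypotheses of the two polynomial-time results [3, Thms. 5 and 6] except $\ell=1$. So neither result extends to an arbitrary common length unless P = NP.

Without recharging, unit-length jobs can carry the bit instead.

**Theorem 7 (★).** For every fixed non-rechargeable battery, AbS is strongly NP-hard even if $\phi=2$, $F\ge0$, and $(\ell_j,e_j)\in\{(1,1),(\ell,2)\}$ for all $j$. Without battery, this holds even for a constant forecast.

Theorems 4, 6, and 7, together with $W\le(n+1)^\eta$, give a dichotomy.

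**Corollary 8.** Fix a battery and integers $\eta,\kappa\ge1$. Consider AbS with $\phi\le2$, at most $\eta$ distinct energies, and at most $\kappa$ distinct lengths. This problem is in P if the battery is not rechargeable and $\min\{\eta,\kappa\}=1$. Otherwise it is strongly NP-complete.

### 6.2 Strong Hardness for Copies of One Job

If the flexibility is unbounded, the forecast can enforce the time windows.

**Lemma 9 (★).** Let all jobs of an instance have length $\ell$, energy $e$, and pairwise disjoint seats. Let $P\subseteq T$ be a union of residue classes of $T$ modulo $\ell$ such that

1. every step of $P$ in the window of a job lies in the core of that job,
2. $P\cup\{0\}$ contains $\min S_j-1$ and $\max S_j$ for every $j$, and
3. $\tilde F(t)+b_c<e$ for all $t\in P$.

Then replacing every job by $(1,\tau,\ell,e)$, while keeping $F$ and the battery, gives an equivalent instance.

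**Theorem 10 (★).** Fix any rechargeable battery and any rational $e>2b_c$. Then AbS is strongly NP-hard even if $F\ge0$ and every job equals $(1,\tau,\ell,e)$.

## 7 Parameterized Complexity

### 7.1 FPT Results

AbS is solvable in $\phi^n\operatorname{poly}(|I|)$ time, and without battery it is FPT in $n$ [3, Obs. 11 and Thm. 12]. The second result extends to batteries that hold an initial charge but cannot be recharged.

**Theorem 11 (★).** If the battery is not rechargeable, AbS is solvable in $(2n)!\operatorname{poly}(|I|)$ time.

Once the order of all starts and completions is fixed, the deficit is a sum of start-time dependent costs. Such a sum can be minimized by a minimum cut [11, 13].

### 7.2 W-hardness and Running Time Lower Bounds

Unless FPT = W[1], no other battery admits fixed-parameter tractability.

**Theorem 12 (★).** For every fixed rechargeable battery, AbS is W[1]-hard when parameterized by $n$, even if the jobs are uniform, $F\ge0$, and numbers are given in unary.

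Here the common energy depends on the instance. The offset of a job encodes a number. The battery compares sums of offsets and tests whether an interval between two offsets meets a given list.

With binary numbers and the battery in the input, the exponent of the brute-force algorithm is optimal up to a constant factor under ETH.

**Theorem 13 (★).** Unless ETH fails, AbS has no $f(n)\cdot|I|^{o(n)}$-time algorithm for any function $f$. This holds even if $F\ge0$, all jobs are copies of one job, and the battery, which is part of the input, has no losses.

## 8 Conclusion

For uniform jobs of flexibility two, and for the parameter $n$, the tractability of AbS depends on exactly one property of the battery: whether it can be recharged. Its size and its efficiencies do not matter.

**Open Questions.** The forecast in Theorem 6 varies over time, and we leave open whether uniform jobs of flexibility two remain hard under a constant forecast. We also do not know whether Theorem 13 holds for unary numbers. The question from [3] about polynomial kernels for $\phi+n$ is not treated here.

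# Appendix

## A Additional Material for Section 5

### A.1 Proof of Theorem 3

For $t=1,\dots,\tau$, branch on the start times of the jobs released at $t$, one job at a time. After that, the load of step $t$ is final. Update the battery and discard every partial schedule whose level is negative.

At stage $t$, the *profile* of a partial schedule is the vector of loads it puts on steps $t,\dots,t+h-1$. It puts no load on later steps. The battery update is nondecreasing in the current level. Hence, after each branching and each update, it suffices to keep one partial schedule of maximum level per profile. There are at most $W^h$ profiles, and all levels have polynomial encoding length.

If $\phi\le2$ and $\rho=n$, the profile depends only on the at most $h\le\ell+1$ jobs released in $\{t-h+1,\dots,t\}$. So there are at most $2^{\ell+1}$ profiles. ∎

### A.2 Proof of Theorem 4

By Observation 2, it suffices to minimize the deficit. Jobs of flexibility one are accounted for in $\tilde F$. By Observation 1, every other job chooses one of two steps.

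*Equal energies $e$.* If $k$ jobs choose step $t$, its deficit is $f_t(k)=\max\{0,ke-\tilde F(t)\}$. Create copies $(t,1),\dots,(t,n)$ of each step, where $(t,k)$ costs $f_t(k)-f_t(k-1)$. Join each job to all copies of its two steps. Since $f_t$ is convex, the cheapest $k$ copies of $t$ cost $f_t(k)-f_t(0)$ in total. A minimum-cost matching that covers the jobs therefore minimizes the deficit.

*Equal lengths $\ell$.* Let $Y_t$ be the total energy of the jobs of flexibility two released at $t$. Let $y_t$ be the total energy of those among them that start at $t$. Put $Y_t=y_t=0$ for $t\le0$. The $y_t$ can be chosen independently, each from a set of at most $W$ subset sums that is computable in $\operatorname{poly}(W,|I|)$ time. The deficit of step $t$ is

$$\max\{0,\;y_t+Y_{t-\ell}-y_{t-\ell}-\tilde F(t)\}.$$

It depends only on $y_{t-\ell}$ and $y_t$. So each residue class modulo $\ell$ is a shortest path problem in a layered graph with at most $W$ vertices per layer. ∎

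## B Additional Material for Section 6

### B.1 Proof of Lemma 5

Let the variables be $x_1,\dots,x_\nu$ and the clauses $C_1,\dots,C_\mu$. Write the first $L-1$ positions, row by row, as the cells of a table with rows $0,\dots,3\mu+1$ and $p=8\nu+3$ columns. From left to right, the columns are:

- the padding column and an *opening* column;
- four columns $u^0,u^1,u^2,u^3$ for each literal $u$, in the order $x_1,\neg x_1,\dots,x_\nu,\neg x_\nu$;
- a *closing* column.

A token either stays in its cell (*up*) or moves to the cell below (*down*). Row $3j-1$ is the *clause row* of $C_j$.

*Tokens.* Besides the padding tokens, there are two kinds.

- For each literal $u$ and $0\le i\le3\mu$, there is a token $Z_{u,i}$ in row $i$. It lies in column $u^2$ if $3\mid i$, and in column $u^3$ otherwise.
- For each $j$ and each $u\in C_j$, there is a token $Y_{u,j}$ in row $3j-2$ and column $u^1$.

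*Capacities and marks* outside the padding column are as follows.

- A cell that some token can occupy has capacity 1. It is marked unless it lies in a clause row.
- The cell in row $i$ and column $u^0$ is a *separator*, unless $i$ is a clause row, or $i\in\{0,3\mu+1\}$ and $u$ is negative. Separators are unmarked and have capacity 1. No token reaches them, so they are always slack.
- The opening and closing cells of clause rows are marked and have capacity 0.
- All other cells are unmarked and have capacity 0.

Cells of capacity 0 are always tight. Padding positions and separators are always slack, so validity can be checked separately between any two consecutive ones. We go through the rows.

- In rows $0$ and $3\mu+1$, the marked cells form separated pairs in columns $x^2$ and $(\neg x)^2$, one pair per variable $x$. The two cells of a pair must not both be occupied.
- In row $3j-2$, the marked cells of literal $u$ lie in columns $u^1$ (if $u\in C_j$), $u^2$, and $u^3$. They are occupied, respectively, if $Y_{u,j}$ is up, if $Z_{u,3j-3}$ is down, and if $Z_{u,3j-2}$ is up. An unoccupied one is slack. So the requirement is that no two adjacent ones are occupied.
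- In row $3j-1$, the cell in column $u^3$ is overloaded exactly if $Z_{u,3j-2}$ is down and $Z_{u,3j-1}$ is up. These are the only cells of the table that can be overloaded. The only marked cells of the row are its opening and closing cells.
- In row $3j$, the marked cells of $u$ lie in columns $u^2$ and $u^3$. Both are occupied exactly if $Z_{u,3j}$ is up and $Z_{u,3j-1}$ is down.

Hence a placement is valid if and only if the following conditions hold.

- **(P1)** For each variable $x$, the tokens $Z_{x,0},Z_{\neg x,0}$ are not both up, and $Z_{x,3\mu},Z_{\neg x,3\mu}$ are not both down.
- **(P2)** For each $u$ and $i\in[3\mu]$, if $Z_{u,i-1}$ is down, then $Z_{u,i}$ is down.
- **(P3)** If $Y_{u,j}$ is up, then $Z_{u,3j-3}$ is up.
- **(P4)** Each clause row has a slack cell between its opening and closing cells.

(⇒) Given a satisfying assignment, put all tokens of true literals up and all tokens of false literals down. Place the padding tokens arbitrarily. Then (P1)–(P3) hold. If $u\in C_j$ is true, the cell in row $3j-1$ and column $u^1$ is empty and has capacity 1. This gives (P4).

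(⇐) Take a valid placement and a variable $x$. By (P1), $Z_{u,0}$ is down for some $u\in\{x,\neg x\}$. By (P2), all $Z_{u,i}$ are down. By (P1), the opposite literal $\bar u$ has $Z_{\bar u,3\mu}$ up. By (P2), all $Z_{\bar u,i}$ are up. Declare $\bar u$ true.

For every literal $u$, the tokens $Z_{u,i}$ thus all point the same way. So in each clause row, the cell in column $u^3$ holds exactly one token and is tight. The slack cell that (P4) provides for $C_j$ must therefore lie in a column $u^1$ with $u\in C_j$. Then $Y_{u,j}$ is up, and $u$ is true by (P3). ∎

### B.2 Proof of Theorem 6

We reduce from Token Placement. Define the constants

$$\varepsilon=\min\{b_c,\;b_\ell,\;\lambda_{\rm in}e/2\}>0,\qquad K=\lceil b_c/\varepsilon\rceil,\qquad \gamma=\frac{b_c-\varepsilon}{K}\in[0,\varepsilon],\qquad Q=2K+1.$$

Position $i$ becomes the step $t_i=(i-1)Q+1$, and $\tau=t_L$. All other steps are *auxiliary*. Token $r$ becomes the job $(t_r,t_{r+p},pQ,e)$. These jobs have flexibility two, length $\ell=pQ$, and distinct release dates. By Observation 1, schedules correspond bijectively to placements: token $r$ lies on position $i$ exactly if its job is active at $t_i$ outside its core. At auxiliary steps, no job is active outside its core.

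Set

$$\tilde F(t_i)=\begin{cases}\operatorname{cap}(i)\,e-\lambda_{\rm out}\varepsilon&\text{if $i$ is marked},\\ \operatorname{cap}(i)\,e&\text{otherwise.}\end{cases}$$

Between $t_i$ and $t_{i+1}$, the first $K$ steps get $\tilde F=\gamma/\lambda_{\rm in}$ and the last $K$ steps get $\tilde F=-\lambda_{\rm out}\gamma$.

We have $\tilde F\ge-e$ everywhere, and $\tilde F(t_i)=3e$ at padding positions. Every other step lies in the core of the job of a padding token. Hence $F\ge0$. Each value of $F$ is $e$ times an integer in $\{0,\dots,n+3\}$, plus one of four constants. So all numbers are polynomially bounded.

*Auxiliary steps.* Since $\gamma\le b_\ell$, the steps between $t_i$ and $t_{i+1}$ have gain $\gamma$ ($K$ times) and then gain $-\gamma$ ($K$ times). They turn a level $y\in[0,b_c]$ into

$$\min\{b_c,\;y+b_c-\varepsilon\}-(b_c-\varepsilon)=\min\{y,\varepsilon\},$$

and the level is nonnegative throughout.

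*Steps $t_i$.* Write $y_i=B_\pi(t_i)$, and suppose that the level has been nonnegative so far. We show by induction that $y_i\in\{0,\varepsilon\}$ for $i\ge2$.

*Case 1: $i$ is slack.* Then $D_\pi(t_i)\ge e-\varepsilon\ge e/2$, so the gain is at least $\min\{b_\ell,\lambda_{\rm in}e/2\}\ge\varepsilon$. Since $b_c\ge\varepsilon$, the level becomes at least $\varepsilon$, and $y_{i+1}=\varepsilon$ if $i<L$. This case covers $i=L$, and it covers $i=1$ for every $b_0$.

*Case 2: $i$ is overloaded.* Then $D_\pi(t_i)\le-e$, and the level drops to at most $\varepsilon-e<0$.

*Case 3: $i$ is tight and unmarked.* The gain is 0, so $y_{i+1}=y_i$.

*Case 4: $i$ is tight and marked.* The gain is $-\varepsilon$. If $y_i=0$, the level becomes negative. Otherwise $y_{i+1}=0$.

Thus, for $i\ge2$, we have $y_i=0$ exactly if there is a tight marked position $i'<i$ with no slack position between $i'$ and $i$. By Cases 2 and 4, the schedule is feasible if and only if the placement is valid.

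Strong NP-hardness now follows from Lemma 5. Moreover, $\ell=(8\nu+3)Q=O(\nu)$. A $2^{o(\ell)}\operatorname{poly}(|I|)$-time algorithm would therefore contradict ETH. ∎

### B.3 Proof of Theorem 7

First suppose that there is no battery. Given an instance of Token Placement, let $\tau=L$. Create a *long* job $(r,r+p,p,2)$ for each token $r$, and a *short* job $(t,t+1,1,1)$ for each $t\in[L-1]$. Let $\tilde F(t)=2\operatorname{cap}(t)$ if $t$ is marked, and $\tilde F(t)=2\operatorname{cap}(t)+1$ otherwise.

Schedules of the long jobs correspond to placements. The energy left for short jobs at a position is

- negative if the position is overloaded,
- 0 if it is tight and marked,
- 1 if it is tight and unmarked, and
- at least 2 if it is slack.

(⇒) Take a valid placement. Start short job $t$ late exactly if there is a tight marked position $s\le t$ with no slack position in $\{s+1,\dots,t\}$. At a tight marked position $t$, job $t$ is late, and job $t-1$ is early by validity. So neither runs at $t$. At a tight unmarked position $t$, job $t$ is late whenever job $t-1$ is, so at most one of them runs at $t$. Slack positions have room for both. The schedule is feasible.

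(⇐) In a feasible schedule, no position is overloaded. Suppose that $s<t$ are tight and marked, with no slack position between them. Then the $t-s$ short jobs $s,\dots,t-1$ have at most $t-s-1$ units of energy available, a contradiction. So the placement is valid.

To obtain a constant forecast, let $F^*=\max_tF(t)$. Add $F^*-F(t)$ jobs $(t,t,1,1)$ for every $t$, and replace $F$ by $F^*$.

For a general non-rechargeable battery, let $\beta=\lambda_{\rm out}b_0$. Prepend two steps with forecasts $0$ and $\lceil\beta\rceil-\beta$. Add $\lceil\beta\rceil$ short jobs whose window consists of these two steps. The deficit on these steps is at least $\beta$, with equality if all new jobs are late. By Observation 2, the instance is feasible exactly if the remaining steps admit deficit zero. ∎

### B.4 Proof of Lemma 9

(⇒) A feasible schedule remains feasible when the windows are enlarged.

(⇐) Let $\pi$ be feasible for the new instance. Let $\pi_0$ be any schedule of the old instance, feasible or not. Let $a(t)$ and $a_0(t)$ be their numbers of active jobs at step $t$.

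For $t\in P$, condition 1 gives $F(t)=\tilde F(t)+e\,a_0(t)$, where $\tilde F$ refers to the old instance. If $a(t)>a_0(t)$, then $D_\pi(t)\le\tilde F(t)-e<-b_c$ by condition 3, and $\pi$ is infeasible. Hence $a\le a_0$ on $P$.

Each job is active at exactly one step of each residue class modulo $\ell$. So both $a$ and $a_0$ sum to $n$ over each class, and therefore $a=a_0$ on $P$.

The number of jobs that $\pi$ starts at or before $t$ is $a(t)+a(t-\ell)+a(t-2\ell)+\cdots$, and likewise for $\pi_0$. These two numbers agree for all $t\in P\cup\{0\}$. By condition 2, $\pi$ and $\pi_0$ start equally many jobs in each old seat, namely one. After renaming the jobs, $\pi$ is a feasible schedule of the old instance. ∎

### B.5 Proof of Theorem 10

Apply Lemma 9 to the instance of Section B.2, with $P$ the set of auxiliary steps. This is a union of residue classes because $Q$ divides $\ell$. Condition 1 was noted in Section B.2. Since $Q\ge3$, the seats $\{t_r,t_r+1\}$ are disjoint and satisfy condition 2. On $P$ we have $\tilde F\le\varepsilon/\lambda_{\rm in}\le e/2$. Together with $b_c<e/2$, this gives condition 3. ∎

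## C Additional Material for Section 7

### C.1 Proof of Theorem 11

By Observation 2, it suffices to minimize the deficit. Write $s_j$ for the start time of $J_j$. Try every order of the $2n$ events $s_j$ and $s_j+\ell_j$ in which each start precedes its own completion. Let $p_1,\dots,p_{2n}$ be the events in this order, and put $p_0=1$ and $p_{2n+1}=\tau+1$.

Consider the schedules with $p_1\le\dots\le p_{2n}$. All steps $t$ with $p_i\le t<p_{i+1}$ have a load $E_i$ that depends only on the order. With $\Phi_i(t)=\sum_{t'<t}\max\{0,E_i-F(t')\}$, the deficit equals

$$\sum_{i=0}^{2n}\bigl(\Phi_i(p_{i+1})-\Phi_i(p_i)\bigr).$$

Each event depends on a single start time. So this sum is a constant plus $\sum_jw_j(s_j)$, for functions $w_j$ that can be tabulated in polynomial time. The constraints are $s_j\in S_j$ and inequalities of the form $s_j+c\le s_{j'}$ with integer $c$.

We use the standard reformulation of such problems (see [11]). Introduce a Boolean variable for each statement "$s_j\ge t$". The objective is linear in these variables. All constraints, including the consistency of the variables of one job, either fix a variable or are implications between two variables. This is a minimum-weight closure problem, which is solvable in polynomial time by a minimum cut [13]. ∎

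### C.2 Proof of Theorem 12

We reduce from the following problem of Marx [10], which is W[1]-hard when parameterized by $k$ [5, Thm. 14.28].

**Problem 3 (Grid Tiling).** Given $k$, $q\ge2$, and nonempty sets $A_{i,j}\subseteq\{0,\dots,q-1\}^2$ for $i,j\in[k]$, decide whether there are $x_1,\dots,x_k,y_1,\dots,y_k$ with $(x_i,y_j)\in A_{i,j}$ for all $i,j$.

**Step 1: Lists and blocks.** Let $w=2k+1$, $m=k(q^2-1)$, and $H=4k-1$. We build $H$ *layers* of $w$ *slots* each. Slot $c$ of layer $a$ gets a nonempty list $\Lambda_{a,c}\subseteq\{0,\dots,m\}$. For every two consecutive layers, we partition $[w]$ into intervals called *blocks*.

In layer 1, the slots are occupied by *lanes* $X_1,\dots,X_k,Y_1,\dots,Y_k,Z$, in this order. Each $X_i$ has the list $\{0,\dots,q-1\}$, each $Y_j$ has the list $\{0,q,\dots,(q-1)q\}$, and $Z$ has the list $\{0,\dots,m\}$.

Round $r\in[2k-1]$ leads from layer $2r-1$ to layer $2r+1$. It exchanges $X_i$ and $Y_j$ for all pairs with $j-i=r-k$. By induction, $X_i$ has previously moved right past $Y_1,\dots,Y_{j-1}$, and $Y_j$ has moved left past $X_k,\dots,X_{i+1}$. So they occupy the adjacent slots $i+j-1$ and $i+j$. Different pairs of one round are disjoint.

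In odd layers, each slot has the list of its lane. In layer $2r$, the two slots of an exchanged pair $X_i,Y_j$ have the lists $\{x+qy:(x,y)\in A_{i,j}\}$ and $\{0\}$. The other slots keep their lists. For both transitions of round $r$, the blocks are the exchanged pairs of slots and the remaining single slots.

A *filling* picks $z_{a,c}\in\Lambda_{a,c}$ such that $\sum_cz_{1,c}=m$ and every block has the same sum in its two layers.

By uniqueness of base-$q$ representations, every lane keeps its value throughout a filling. If $X_i$ has value $x_i$ and $Y_j$ has value $qy_j$, their exchange forces $(x_i,y_j)\in A_{i,j}$. Conversely, a solution of Grid Tiling gives a filling in which $Z$ has value $m-\sum_ix_i-q\sum_jy_j\ge0$. So a filling exists if and only if the Grid Tiling instance has a solution.

**Step 2: Inequalities.** Consider the following system in variables $u_{a,c},v_{a,c}\in\{0,\dots,m\}$.

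- **(a)** $\sum_cu_{1,c}\ge m$.
- **(b)** For all $a,c$, some $z\in\Lambda_{a,c}$ satisfies $u_{a,c}\le z\le v_{a,c}$.
- **(c)** $\sum_{c\in C}v_{a,c}\le\sum_{c\in C}u_{a+1,c}$ for every block $C$ between layers $a$ and $a+1$.
- **(d)** $\sum_cv_{H,c}\le m$.

A filling gives the solution $u=v=z$. Conversely, every solution satisfies

$$m\le\sum_cu_{1,c}\le\sum_cv_{1,c}\le\sum_cu_{2,c}\le\dots\le\sum_cv_{H,c}\le m.$$

Hence all inequalities in (a)–(d) are equalities, and $u=v$ is a filling.

**Step 3: Jobs.** Let $M=wm$, $e=\lambda_{\rm out}b_c/M$, and $K=\lceil b_c/b_\ell\rceil$. We measure the level in *units* of $b_c/M$. A full battery holds $M$ units, and a step with $D_\pi(t)=-e$ costs one unit.

A *cell* consists of $m$ steps and a *zone* of $K+M$ steps. Time is divided into rows $0,\dots,2H$, followed by one final padding cell. Each row starts with a padding cell. Then, for each slot $c=1,\dots,w$, it has a zone, a *left* cell, another zone, and a *right* cell. Let $\ell$ be the length of a row.

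All jobs have length $\ell$, energy $e$, and flexibility $m+1$. The head of each job is a cell, so its tail is the same cell of the next row. There are three kinds of jobs.

- Each padding cell except the final one is the head of a padding job.
- The right cell of slot $c$ in row $2a-2$ is the head of a job $U_{a,c}$, whose offset we call $u_{a,c}$.
- The left cell of slot $c$ in row $2a-1$ is the head of a job $V_{a,c}$, whose offset we call $v_{a,c}$.

Here $a\in[H]$ and $c\in[w]$, so $n=2Hw+2H+1=O(k^2)$. Each left or right cell is the head or tail of at most one job.

**Step 4: Forecast.** Unless stated otherwise, $\tilde F=0$. Padding cells get $\tilde F=2e$, so they never lower the level. We use two kinds of zones, for integers $d,\theta\in\{0,\dots,M\}$.

- A zone that *drains $d$* has $\tilde F=-e$ on its last $d$ steps. It lowers the level by $d$ units.
- A zone that *resets to $\theta$* has $\tilde F=b_\ell/\lambda_{\rm in}$ on its first $K$ steps and $\tilde F=-e$ on its last $M-\theta$ steps. From any nonnegative level, it fills the battery and then lowers the level to $\theta$ units.

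*Even rows.* In row $2a$, the left cell of slot $c$ is the tail of $V_{a,c}$ (if $a\ge1$). The right cell is the head of $U_{a+1,c}$ (if $a<H$). By Observation 1, these cells cost $v_{a,c}$ and $m-u_{a+1,c}$ units, respectively.

Let the first zone of row 0 reset to $(w-1)m$, and let the first zone of row $2H$ reset to $m$. For $1\le a<H$ and each block $C$ between layers $a$ and $a+1$, let the first zone of slot $\min C$ in row $2a$ reset to $m|C|$. The level then stays nonnegative in these rows exactly if (a), (d), and (c) hold, respectively.

*Odd rows.* Consider slot $c$ in row $2a-1$, and drop the indices $a,c$. The left cell is the head of $V$, and the right cell is the tail of $U$. Number the steps of a cell by $\sigma\in[m]$.

- The first zone resets to $M$.
- In the left cell, step $\sigma$ has $\tilde F=0$ if $\sigma\in\Lambda$, and $\tilde F=e$ otherwise.
- The second zone drains $M-|\Lambda|+1$.
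- In the right cell, step $\sigma$ has $\tilde F=0$ if $\sigma-1\in\Lambda$, and $\tilde F=e$ otherwise.

In the left cell, the battery stays full until $V$ starts. Each step $\sigma>v$ then costs one unit if $\sigma\in\Lambda$, and has gain 0 otherwise. After the second zone, the level is therefore $|\Lambda|-1-|\{z\in\Lambda:z>v\}|$ units.

In the right cell, each step $\sigma\le u$ costs one unit if $\sigma-1\in\Lambda$, and has gain 0 otherwise. The later steps have nonnegative gain. So the level stays nonnegative exactly if

$$|\{z\in\Lambda:z>v\}|+|\{z\in\Lambda:z<u\}|\le|\Lambda|-1.$$

If some $z\in\Lambda$ satisfies $u\le z\le v$, the two sets are disjoint and both miss $z$, so the inequality holds. Otherwise the two sets cover $\Lambda$, and it fails. The inequality is thus equivalent to (b).

Each test starts with a reset, so the tests do not affect one another. A schedule is therefore feasible if and only if its offsets satisfy (a)–(d).

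Finally, $\tilde F\ge-e$, and $\tilde F$ is negative only in zones. Every zone lies in the core of a padding job, so $F\ge0$. Each value of $F$ is $e$ times an integer in $\{0,\dots,n+2\}$, possibly plus the constant $b_\ell/\lambda_{\rm in}$. For a fixed battery, the instance hence has size polynomial in $k$ and $q$, even in unary. ∎

### C.3 Proof of Theorem 13

We split a hard instance into $k$ parts and list all partial solutions of each part, as in the lower bound for $k$-SUM by Pătraşcu and Williams [12].

Take a Subset Sum instance with $\nu$ positive integers of total $A$ and a target $\Theta\in[A]$. Fix $k$. Split the integers into $k$ groups of size $\lceil\nu/k\rceil$, padding with zeros, and let $m=2^{\lceil\nu/k\rceil}-1$. Let

$$0=a_{j,0}\le a_{j,1}\le\dots\le a_{j,m}$$

be the subset sums of group $j$, with multiplicities. Then $\sum_{j\le k}a_{j,m}=A$. Put $a_{k+1,\sigma}=0$ for all $\sigma$.

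The battery has no losses, $b_0=0$, $b_\ell=A$, and $b_c=kmA$. Let $e=b_c+A+1$. Time consists of two rows of equal length $\ell$. Each row has an opening zone of $km+1$ steps and then $k+1$ cells of $m$ steps. Each cell is followed by one extra step. The extra step after cell $k$ is the *test step* of the row.

Job $j\in[k+1]$ has length $\ell$, energy $e$, and flexibility $m+1$. Its head is cell $j$ of row 1, and its tail is cell $j$ of row 2. The residual forecast is 0 except at the following steps.

- In both rows, step $\sigma\in[m]$ of cell $j$ has $\tilde F=e+A-(a_{j,\sigma}-a_{j,\sigma-1})$.
- The test step of row 1 has $\tilde F=-(b_c-A+\Theta)$.
- The opening zone of row 2 has $\tilde F=A$ on its first $km$ steps and $\tilde F=-b_c$ on its last step.
- The test step of row 2 has $\tilde F=-(b_c-\Theta)$.

Every negative value is at least $-b_c>-e$ and occurs in the core of job 1 or of job $k+1$. So $F\ge0$.

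Step $\sigma$ of cell $j$ has gain $A$ if job $j$ is inactive, because the loading speed is $A$. If job $j$ is active, the gain is $A-(a_{j,\sigma}-a_{j,\sigma-1})\ge0$. The first $k$ cells of a row gain at most $kmA=b_c$ in total. Hence the capacity causes no loss in them if the battery is empty beforehand.

Let $z_j$ be the offset of job $j$, and let $Z=\sum_{j\le k}a_{j,z_j}$. By Observation 1, the level just before the first test step is

$$\sum_{j\le k}\bigl(mA-(a_{j,m}-a_{j,z_j})\bigr)=b_c-A+Z.$$

The first test is therefore passed exactly if $Z\ge\Theta$. The opening zone of row 2 then fills and empties the battery. Just before the second test step, the level is $\sum_{j\le k}(mA-a_{j,z_j})=b_c-Z$. The second test is passed exactly if $Z\le\Theta$. So a feasible schedule exists if and only if some subset sums to $\Theta$.

Now let $P$ be the set of steps outside the cells. It is a union of residue classes modulo $\ell$. The seat of job $j$ consists of its head and the following extra step. So the seats are disjoint, and conditions 1 and 2 of Lemma 9 hold. Condition 3 holds because $\tilde F\le A$ on $P$. We obtain an equivalent instance $I$ with $n=k+1$ copies of one job.

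For fixed $k$, both $|I|$ and the construction time are at most $2^{\nu/k}$ times a polynomial in the size of the Subset Sum instance. Suppose AbS could be solved on such instances in $f(n)|I|^{\psi(n)}$ time with $1\le\psi(n)=o(n)$. Then, for every fixed $k$, Subset Sum could be solved in time $2^{\nu\psi(k+1)/k}$ times a polynomial. Since $\psi(k+1)/k\to0$, this contradicts ETH. ∎
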